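# A Seventh-Power Law for the Breakdown of the Spline Bias of Wide ReLU Networks Above the Critical Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Montúfar showed that gradient descent with a sufficiently small step size drives a shallow ReLU network of width $n$ to within $n^{-1/2}$ of an interpolating spline. We determine what replaces this bias when the step size is $(2+\varepsilon)/2$ times the stability threshold, with $\varepsilon>0$ small and fixed. The training error still tends to zero, but the distance to the spline grows linearly in $n$. For univariate regression we show that it equals $(C_*+o(1))\varepsilon^7n$, where $C_*>0$ is explicit and independent of the labels. The leading term is a packet of piecewise cubic oscillations beside each training input, produced by the units whose breakpoints cross that input. For $d$ inputs we prove a lower bound of order $\varepsilon^{2d+5}n$. Thus the step size range in the spline theorems cannot be extended past the threshold by any constant factor, although gradient descent continues to converge there.

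## 1 Introduction

Overparametrized networks can fit a data set in many ways, and the optimizer decides among them. Jin and Montúfar (2023) made this choice explicit for wide two-layer ReLU networks in the standard parametrization. After a linear adjustment of the labels, the trained function is within $O_p(n^{-1/2})$ of the interpolant that minimizes a weighted curvature of its difference from the initial function. The weight depends on the initialization and not on the step size, which only has to be small enough.

Their linearization argument works up to the step size at which the linearized model becomes unstable. Networks can converge beyond that point. The loss rises, the curvature of the loss falls, and training settles at a flatter minimum (Lewkowycz et al., 2020). Larger steps are also associated with smoother functions (Mulayoff et al., 2021). One might therefore expect the spline description to persist slightly above the threshold, perhaps with a modified weight.

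We show that it fails, and we compute the size and shape of the failure. Above the threshold, the output weights oscillate with an amplitude that is independent of the width. The oscillation then dies out, and for most units it cancels to every order in $\varepsilon$. The cancellation is incomplete for a unit that switches off at a training input during the oscillation. Together these units leave a function of size $\varepsilon^7n$ between the data points.

Section 2 fixes the setting, and Section 3 states and discusses the results. Sections 4 and 5 treat wide networks and their infinite width limit. Sections 6 and 7 derive the univariate and multivariate results. The supporting statements are proved in the appendices.

## 2 Notation and Problem Setup

For $x\in\mathbb R^d$ write $z=(x,1)$, and consider
$$f(x,\theta)=\sum_{i=1}^n a_i[v_i\cdot z]_++b. \tag{1}$$
The $v_i$ are initialized as independent copies of a sub-Gaussian vector $(\mathcal W,\mathcal B)$ with law $\mu$ and $\mathbb P(\mathcal W=0)=0$. Independently, the $\sqrt n\,a_i$ are i.i.d., centered and sub-Gaussian with positive variance, and $\sqrt n\,b$ has a fixed law. There are $M\ge2$ distinct inputs $x_j$ with arbitrary fixed labels $y_j$. All parameters are trained by full-batch gradient descent on $\frac1{2M}\sum_j(f(x_j,\theta)-y_j)^2$. The ReLU derivative at zero is taken to be zero.

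We assume throughout that for some $R_0>\max_j|x_j|$ the measure
$$\mathbb E\big[|\mathcal W|^2;\ (\mathcal W/|\mathcal W|,\,-\mathcal B/|\mathcal W|)\in\cdot\,\big]$$
has a continuous positive density $\zeta$ on $\mathbb S^{d-1}\times[-R_0,R_0]$, where $\mathbb S^0$ carries counting measure. This is the reciprocal curvature penalty of Jin and Montúfar. It is smooth for Gaussian initialization. It is constant for their uniform initializations when the bias range is large enough.

Let $\phi(v)=([v\cdot z_j]_+)_{j\le M}$. The *pattern* $D(v)$ is the matrix with rows $\mathbf 1\{v\cdot z_j>0\}z_j^T$, so that $\phi(v)=D(v)v$. We call the hyperplanes $v\cdot z_j=0$ *kinks*. With expectations taken over $v\sim\mu$, the assumption gives
$$\mathbb E\big[|v|^2;\ \min_j|v\cdot z_j|\le\delta|v|\big]\le C\delta. \tag{2}$$

The matrix $\Theta=\mathbb E[\phi\phi^T]$ has positive entries. It is positive definite, because the coordinates of $\phi$ have distinct kinks. Hence its top eigenvalue $\lambda_*$ is simple, with a unit eigenvector $u$ whose entries are positive. Put
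$$h(v)=u\cdot\phi(v),\qquad \kappa=\frac2{\lambda_*}\,\mathbb E\big[h^2|\nabla h|^2\big].$$
We use the step size
$$\eta=\frac{M\gamma}{n},\qquad \gamma=\frac{2+\varepsilon}{\lambda_*}. \tag{3}$$
The stability threshold is $\varepsilon=0$. Up to the normalization of the loss, it is the limit of the step size bound in Theorem 10 of Jin and Montúfar (2023).

We write $g^*$ for the solution of their variational problem. We only use that $g^*=O_p(1)$ uniformly on compact sets. This holds because $g^*$ is the initial function plus a fixed linear function of the initial residual.

Constants in $C$, $O(\cdot)$ and $\asymp$ never depend on $\varepsilon$, $n$, time or the labels. We take $\varepsilon>0$ small and then $n$ large. The symbol $\Delta$ denotes the forward difference in time.

## 3 Main Results

Let $j$ be an index and $\omega\in\mathbb R^d$ a unit vector. We call $(j,\omega)$ *admissible* if

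- $z_j\cdot z_l>0$ for all $l$;
- $\omega\cdot(x_l-x_j)\ne0$ for all $l\ne j$;
- the set $P=\{l:\omega\cdot(x_l-x_j)>0\}$ is nonempty.

For such a pair define the positive numbers
$$h_*=\sum_{l\in P}u_l\,\omega\cdot(x_l-x_j),\qquad p=\sum_{l\in P}u_l\,z_l\cdot z_j,\qquad \nu=1+\frac{u_j|z_j|^2}{p}. \tag{4}$$
With the triangle wave $\operatorname{tri}(\sigma)=\frac12\operatorname{dist}(\sigma,2\mathbb Z)-\frac14$, let
$$\Omega_\nu(\sigma)=\int_0^\nu\Big(\frac{\nu+1}2-\xi\Big)\operatorname{tri}(\sigma+\xi)\,d\xi. \tag{5}$$
This function is piecewise cubic and satisfies $\Omega_\nu(\sigma+1)=-\Omega_\nu(\sigma)$. Its second derivative is
$$\Omega_\nu''(\sigma)=\sum_{s\in\mathbb Z}(-1)^s\Big(\frac{\nu+1}2-s+\sigma\Big)\mathbf 1\{0<s-\sigma<\nu\}. \tag{6}$$
The jump of (6) at $\sigma=0$ has size at least $\frac{\nu+1}2-\frac{\nu-1}2=1$, so $\Omega_\nu\not\equiv0$.

### 3.1 Univariate Regression

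**Theorem 1 (Seventh-power law).** *Let $d=1$ and $S=[\min_jx_j,\max_jx_j]$. Assume that $\zeta$ is smooth and that $1+x_jx_l>0$ for all $j,l$. Define*
$$C_*=\frac1{16\,\kappa^{7/2}}\ \max_{(j,\omega)\text{ admissible}}\ \zeta(\omega,\omega x_j)\,u_j\,(h_*p)^3\,\|\Omega_\nu\|_\infty\ >0. \tag{7}$$
*For every $\delta>0$ there is $\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0)$. With probability tending to one as $n\to\infty$, gradient descent with step size (3) converges to a parameter $\theta^*$ with zero training error, and*
$$(C_*-\delta)\,\varepsilon^7n\ \le\ \sup_{x\in S}|f(x,\theta^*)-g^*(x)|\ \le\ (C_*+\delta)\,\varepsilon^7n.$$

The proof is in Section 6. The condition on the inputs holds for every data set in $(-1,1)$ or in $[0,\infty)$.

### 3.2 Multivariate Regression

**Theorem 2 (Lower bound in every dimension).** *Let $d\ge1$. Assume that some index $j$ satisfies $1+x_j\cdot x_l>0$ for all $l$, and let $\mathcal N$ be any ball centered at $x_j$. There are $c_1,\varepsilon_0>0$ such that the following holds for each fixed $\varepsilon\in(0,\varepsilon_0)$. With probability tending to one, gradient descent with step size (3) converges to a parameter $\theta^*$ with zero training error, and*
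$$\sup_{x\in\mathcal N}|f(x,\theta^*)-g^*(x)|\ \ge\ c_1\,\varepsilon^{2d+5}\,n.$$

The proof is in Section 7. The hypothesis holds for data in the open unit ball, for data with nonnegative coordinates, and for data containing the origin. It also holds for the three data sets in Table 1 of Jin and Montúfar (2023).

**Remark 3 (Adjusted labels and antisymmetric initialization).** Besides the law of large numbers for the units, the proofs use only one property of the initialization and labels: the initial residual converges in law to a vector whose $u$-component is almost surely nonzero. They therefore cover antisymmetric initialization whenever $u\cdot y\neq0$.

They also cover the initialization-dependent linear adjustment of Jin and Montúfar, unless $u_j$ is an affine function of $x_j$. Indeed, the adjusted residual has the form $\Theta\lambda$, where $\lambda$ is asymptotically a nondegenerate Gaussian on the orthogonal complement of the affine vectors.

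### 3.3 Discussion of the Main Results

**Interpretation.** Since $g^*$ stays bounded, the theorems say that the trained function itself has size of order $n$. No width-independent curvature penalty or change of boundary conditions can repair the spline description.

In one dimension, formula (21) below gives the shape of the leading term. On side $\omega$ of $x_j$ there is a layer of length about $\varepsilon h_*p/\kappa$. Inside it, the network follows a rescaled copy of $\Omega_\nu$, with wavelength of order $\varepsilon^2$. At relative position $\xi\in(0,1)$ in the layer, the amplitude is proportional to $(\xi(1-\xi))^{7/2}$.

The exponent has a simple origin. A unit that crosses $x_j$ retains an output weight of order $\varepsilon^3$, and this weight carries a factor $(-1)^s$, where $s$ is the crossing time. Units with consecutive crossing times end with breakpoints about $\varepsilon^2$ apart. Integrating the resulting second derivative twice gives $\varepsilon^3(\varepsilon^2)^2n$.

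**Strategy of the proof.** We first show that the rescaled residual is an alternating sign times a pulse of height about $\varepsilon$ and duration about $1/\varepsilon$. We then pass to infinite width and bound high-order differences of this pulse. The ReLU makes this step delicate, since individual trajectories are not smooth. The bounds let us evaluate alternating sums over time by repeated summation by parts. For $d=1$ this gives the exact leading term. For general $d$ we identify the local oscillation of the output weights and detect it with a test function.

**Related works.** Spline descriptions of the kernel regime were also obtained by Williams et al. (2019). Liang and Montúfar (2025) removed the linear adjustment and treated mirror flow. Both works concern continuous-time training.

Lewkowycz et al. (2020) identified the catapult phase and analyzed it for linear networks. Zhu et al. (2024) established it for quadratic approximations of ReLU networks. Meltzer et al. (2023) treated homogeneous networks, including a ReLU network with one data point. Haas et al. (2025) studied the linear model in the standard parametrization, and MacDonald and Vidal (2026) studied large steps near a manifold of minima. The mechanism behind Section 4, in which an oscillation lowers the top eigenvalue, is the self-stabilization of Damian et al. (2023). Our contribution concerns the function left after the oscillation. We know of no earlier determination of its size or shape for ReLU networks.

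Mulayoff et al. (2021) bound a weighted total variation of $f'$ at stable interpolating minima by $O(1/\eta)$; see also Qiao et al. (2024). With the step size (3), this bound allows functions of order $n$. Theorem 1 shows that gradient descent reaches functions of that size.

Cancellation to all orders under slow modulation is a classical feature of averaging (Neishtadt, 1984). We obtain it here from Euler's transformation of alternating series.

## 4 Wide Networks Above the Threshold

Let $\rho_t=\frac\gamma n(f(x_j,\theta_t)-y_j)_{j\le M}$. We drop the unit index and write $\langle\cdot\rangle$ for the average over units. With $D_t=D(v_t)$, each unit obeys
$$a_{t+1}=a_t-\rho_t^TD_tv_t,\qquad v_{t+1}=v_t-a_tD_t^T\rho_t. \tag{8}$$
Put $\bar D_t=\int_0^1D(v_t+\xi\Delta v_t)\,d\xi$, so that $\phi(v_{t+1})-\phi(v_t)=\bar D_t\Delta v_t$. Substitution in (1) gives the exact identity
$$\begin{gathered}\rho_{t+1}=(I-K_t-N_t)\rho_t,\\ K_t=\gamma\langle\phi(v_t)\phi(v_t)^T\rangle,\qquad N_t=\gamma\langle a_ta_{t+1}\bar D_tD_t^T\rangle+\tfrac\gamma n\mathbf 1\mathbf 1^T.\end{gathered} \tag{9}$$

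Call a sequence of initializations with $n\to\infty$ *regular* if

- the empirical law of $(a_i,v_i)$ converges to $\delta_0\otimes\mu$, weakly and with second moments;
- $b$ stays bounded;
- $n\rho_0$ converges to a vector with nonzero $u$-component.

By the law of large numbers, the central limit theorem and Skorokhod's representation theorem, the random initializations can be coupled so that they are almost surely regular. It therefore suffices to prove the theorems for all large $n$ along each regular sequence.

Set $r_t=(-1)^t\rho_t$, $q_t=|r_t|$ and $\tau_t=\sum_{s<t}q_s^2$.

**Proposition 4 (The residual pulse).** *Fix a small $\varepsilon$ and a regular sequence. After discarding a number of initial steps that does not depend on $n$, the following hold for all large $n$ and all $t\ge0$:*
$$r_t=q_t(u+O(\varepsilon)),\qquad r_{t+1}=(1+\varepsilon-\kappa\tau_t)r_t+O(\varepsilon^2q_t), \tag{10}$$
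$$q_t^2=q_0^2+\tau_t\big(2\varepsilon-\kappa\tau_t+O(\varepsilon^2)\big), \tag{11}$$
$$q_t\le C\varepsilon,\qquad \sum_{t:\,q_t\le y}q_t\le Cy/\varepsilon\quad\text{for all }y>0. \tag{12}$$
*The sequence $q_t$ first grows by factors of at least $1+\varepsilon/4$. It is then $\asymp\varepsilon$ for $O(1/\varepsilon)$ steps, and afterwards it shrinks by factors of at most $1-\varepsilon/4$. A unit starting at $(a,v)$ satisfies, with $R=|v|+|a|/\varepsilon^2$,*
$$(-1)^ta_t=\tfrac12q_th(v)+O(\varepsilon^2R),\qquad \Delta v_t=-\tfrac12q_t^2h(v)D_t^Tu+O(\varepsilon^2q_tR). \tag{13}$$
*In particular, the parameters converge and the training error tends to zero.*

The proof is in Appendix A. We will often use three consequences: $\sum_tq_t\le C$; $v_t=v+O(\varepsilon R)$; and $q_t\asymp q_s$ whenever $|t-s|\le1/\varepsilon$.

## 5 Infinite Width Limit

### 5.1 Limit Orbits

**Proposition 5 (Limit orbits).** *Every subsequence of a regular sequence has a further subsequence along which $f(\cdot,\theta^*)/n$ converges locally uniformly to*
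$$F(x)=\mathbb E\big[a_\infty[v_\infty\cdot z]_+\big].$$
*Here the limiting objects have the following properties.*

*(a) There is a sequence $(r_t)_{t\in\mathbb Z}$ with the three phases of Proposition 4. It satisfies (10), (12), and (11) with the term $q_0^2$ omitted. Both $q_0$ and $\max_tq_t$ equal $\varepsilon\kappa^{-1/2}(1+O(\varepsilon))$.*

*(b) The trajectory $(a_t,v_t)$ solves (8) with $\rho_t=(-1)^tr_t$ and tends to $(0,v)$ as $t\to-\infty$, where $v\sim\mu$. It satisfies (13) with $R=|v|$.*

*(c) The residual obeys*
$$\begin{gathered}r_{t+1}=(\gamma\Theta+\gamma\,\mathbb EQ_t-I)\,r_t,\\ Q_t=D_tv_tv_t^TD_t^T-\phi(v)\phi(v)^T+a_ta_{t+1}\bar D_tD_t^T.\end{gathered} \tag{14}$$

The proof is in Appendix B. We call these objects a *limit orbit*. It remains to estimate $F$ uniformly over limit orbits as $\varepsilon\to0$.

### 5.2 Units with a Fixed Pattern

Let $w_t$ be $\varepsilon^m$ or $\varepsilon^mq_t$. We write $y\in\mathcal S_k(w)$ if
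$$|\Delta^iy_t|\le C\varepsilon^iw_t\qquad\text{for all }t\text{ and }0\le i\le k.$$
Constants and the required smallness of $\varepsilon$ may depend on $k$. We only need $k\le8$.

A *frozen* trajectory solves (8) with $D_t$ replaced by a fixed pattern $D$. Let $\Phi_t$ be the solution matrix of this linear recursion, with $\Phi_{-\infty}=I$. Put $\iota=\operatorname{diag}(-1,I_{d+1})$ and write $\Phi_t=\iota^tU_t\iota^t$. Define the row vector $\alpha_t$ and the matrix $V_t$ by $U_t(0,v)=(\alpha_tv,V_tv)$.

**Lemma 6 (Frozen units).** *If $r\in\mathcal S_k(q)$ with $k\ge1$, then*
$$U-I\in\mathcal S_{k-1}(\varepsilon),\qquad V-I\in\mathcal S_k(\varepsilon),\qquad \Delta V\in\mathcal S_{k-1}(\varepsilon q).$$
*Moreover, $\alpha_t=\frac12q_tu^TD+O(\varepsilon q_t+\varepsilon^k)$, and the off-diagonal blocks of $\Phi_\infty$ are $O(\varepsilon^k)$.*

**Lemma 7 (Regularity of the pulse).** *If $r\in\mathcal S_k(q)$ and $\mathbb EQ\in\mathcal S_k(\varepsilon)$, then $r\in\mathcal S_{k+1}(q)$. Every limit orbit satisfies $r\in\mathcal S_3(q)$.*

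Both lemmas are proved in Appendix C, which also collects the rules of calculation for the classes $\mathcal S_k$.

### 5.3 Units That Cross a Training Input

Fix an admissible pair $(j,\omega)$ and let $v^*=(\omega,-\omega\cdot x_j)$. Let $D^-=D(v^*)$, and let $D^+$ be the same pattern with row $j$ switched on. Superscripts $\pm$ mark the corresponding frozen quantities. By (4),
$$u^TD^\pm v^*=h_*,\qquad u^TD^-z_j=p,\qquad u^TD^+z_j=\nu p.$$
Put $\ell_t=\frac12h_*p\,q_t^2$. Consider a true or frozen trajectory starting at $v=v^*+O(\varepsilon)$. By (13) and Lemma 6,
$$z_j\cdot\Delta v_t=\begin{cases}-\nu\ell_t+O(\varepsilon^2q_t)&\text{in a step with pattern }D^+,\\-\ell_t+O(\varepsilon^2q_t)&\text{in a step with pattern }D^-.\end{cases} \tag{15}$$

The *$s$-switched* trajectory uses $D^+$ in the steps $t<s$ and $D^-$ in the steps $t\ge s$.

**Lemma 8 (Effect of a crossing).** *Suppose $r\in\mathcal S_k(q)$ with $k\ge3$. Let $v=v^*+O(\varepsilon)$ and $v_s=V_s^+v$.*

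*(a) There are row vectors $\Gamma_s=\chi_sz_j^T+\Xi_s$, with $\chi\in\mathcal S_{k-1}(\varepsilon)$ and $\Xi\in\mathcal S_{k-2}(\varepsilon^3)$, such that the $s$-switched trajectory is given for $t\ge s$ by*
$$\begin{gathered}(a_t,v_t)=\Phi_t^-\big((-1)^s\beta_s,\ \tilde v_s\big),\\ (\beta_s,\tilde v_s)=\big(0,(V_s^-)^{-1}v_s\big)+(\Gamma_sv_s)\,(U_s^-)^{-1}(1,0).\end{gathered} \tag{16}$$

*(b) If $z_j\cdot v_s=O(\varepsilon^2)$, then*
$$\beta_s=\tfrac12u_jq_s\Big(z_j\cdot v_s+\frac{\nu+1}2\,\ell_s\Big)+O(\varepsilon^4). \tag{17}$$

*(c) If $q_s\ge\varepsilon^{k-1}$ and $z_j\cdot V_s^+v\le0<z_j\cdot V_{s-1}^+v$, then the $s$-switched trajectory is the true trajectory.*

The proof is in Appendix D.

## 6 Implicit Bias for Univariate Regression

Assume the hypotheses of Theorem 1. Near an admissible $v^*$, parametrize directions by $v(\xi)=v^*+(0,\xi)$. The expectation of a 2-homogeneous function of $v$ then becomes an integral against $\zeta_*(\xi)\,d\xi$, where $\zeta_*(\xi)=\zeta(\omega,\omega x_j-\xi)$.

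For a matrix $V$ near $I$, let $\xi(V)$ solve $z_j\cdot Vv(\xi)=0$. This is a smooth function with $\xi(I)=0$. For $\vartheta\in[0,1]$ put
$$\xi_s(\vartheta)=\xi\big(V_s^+-\vartheta\,\Delta V^+_{s-1}\big),\qquad J_s(\vartheta)=-\zeta_*(\xi_s)\,\partial_\vartheta\xi_s.$$
Thus $v(\xi_s(\vartheta))$ is the unit that, at time $s$, has overshot the kink by a fraction $\vartheta$ of a step. If $r\in\mathcal S_k(q)$, then $J\in\mathcal S_{k-1}(\varepsilon q)$ uniformly in $\vartheta$.

**Lemma 9 (Decomposition by crossing time).** *For every $k\ge3$ we have $r\in\mathcal S_k(q)$. Let $Q$ be a 2-homogeneous functional of the trajectory that is $O(\varepsilon|v|^2)$ on true, frozen and switched trajectories. Then*
$$\mathbb EQ=\mathbb EQ^{\rm fr}+\sum_{(j,\omega)}\ \sum_{s\in\mathbb Z}\int_0^1(Q^s-Q^+)\,J_s\,d\vartheta+O(\varepsilon^{2k-2}). \tag{18}$$
*Here $Q^{\rm fr}$ is evaluated with the pattern frozen at $D(v)$. The terms $Q^s$ and $Q^+$ are evaluated on the $s$-switched and the $D^+$-frozen trajectories from $v(\xi_s(\vartheta))$. The outer sum is over admissible pairs.*

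The proof is in Appendix E.

**Proof of Theorem 1.** Apply (18) with $k=8$ and $Q=a_\infty[v_\infty\cdot z]_+$. The frozen terms are $O(\varepsilon^8)$ by Lemma 6. By (16),
$$F(x)=\sum_{(j,\omega)}(1+O(\varepsilon))\int_0^1\sum_s(-1)^s\beta_sJ_s\,[y_s]_+\,d\vartheta+O(\varepsilon^8),\qquad y_s=z\cdot V_\infty^-\tilde v_s. \tag{19}$$
The factor $1+O(\varepsilon)$ is the top left entry of $\Phi^-_\infty$.

Fix one pair $(j,\omega)$. By construction, $z_j\cdot v_s=\vartheta\,z_j\cdot\Delta V_{s-1}^+v(\xi_s)$, which lies in $\mathcal S_7(\varepsilon^2)$. Lemma 8(a) therefore gives $\beta J\in\mathcal S_4(\varepsilon^4q)$ and $y\in\mathcal S_4(1)$. By (15), $J_s=\zeta_*(0)\nu\ell_s+O(\varepsilon^3)$. Together with (17), this gives
$$\beta_sJ_s=\tfrac12\zeta_*(0)\,u_jq_s\ell_s^2\ \nu\Big(\frac{\nu+1}2-\vartheta\nu\Big)+O(\varepsilon^6).$$

Four summations by parts turn the inner sum in (19) into
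$$\frac1{16}\sum_s(-1)^s\Delta^4\big(\beta J[y]_+\big)_s.$$
If $y$ has constant sign on the window $[s,s+4]$, the corresponding term is $O(\varepsilon^8q_s)$. All such terms add up to $O(\varepsilon^8)$.

A sign change is possible only if $|x-x_j|=O(\varepsilon)$. In that case $y_s=z\cdot V^-_\infty(V_s^-)^{-1}V_s^+v(\xi_s)+O(\varepsilon^4)$ and $\Delta\xi_s=\nu\ell_s+O(\varepsilon^3)$. Hence (15) yields
$$\begin{gathered}\Delta y_s=\ell_s+O(\varepsilon^3),\qquad y_s(\vartheta)=y_s(0)-\vartheta\nu\ell_s+O(\varepsilon^3),\\ y_s(0)=\omega(x-x_j)-\sum_{t\ge s}\ell_t+O(\varepsilon^2).\end{gathered} \tag{20}$$
On a window containing a sign change we have $|y|\le C(q_s^2+\varepsilon^3)$. By (12), those windows with $q_s\le2\varepsilon^{7/5}$ contribute at most
$$C\varepsilon^4\cdot\varepsilon^{2/5}\cdot\varepsilon^{14/5}=o(\varepsilon^7).$$

The set $\{s:q_s\ge\varepsilon^{7/5}\}$ is an interval. On it, $y_s$ is strictly increasing by (20). If the linear interpolation of $y_s(0)$ has no zero in this interval, the pair contributes $o(\varepsilon^7)$.

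Otherwise let $\sigma$ be that zero, and write $q_\sigma,\ell_\sigma$ for the values at $\lfloor\sigma\rfloor$. All remaining sign changes occur at $|s-\sigma|\le C$, where
$$y_s(\vartheta)=\ell_\sigma(s-\sigma-\vartheta\nu)+O(\varepsilon^3).$$
We have $\frac1{16}\sum_s(-1)^s\Delta^4[s-\sigma]_+=\operatorname{tri}(\sigma)$. Integrating over $\vartheta$, we find that the pair contributes
$$\frac1{16}\,\zeta(\omega,\omega x_j)\,u_j\,(h_*p)^3\,q_\sigma^7\ \Omega_\nu(\sigma)+o(\varepsilon^7). \tag{21}$$

In this case $\sum_{t\ge\sigma}\ell_t\ge\varepsilon^{9/5}/C$. So (20) forces $0<\omega(x-x_j)=O(\varepsilon)$, and at most one pair contributes a term (21) at any given $x$. Conversely, $y_s(0)$ is affine in $x$ with slope $\omega+O(\varepsilon)$, so each $\sigma\in[-1,1]$ arises from some $x\in S$.

Both $q_0$ and $\max_t q_t$ are asymptotic to $\varepsilon\kappa^{-1/2}$. We conclude that
$$\sup_S|F|=(C_*+o(1))\,\varepsilon^7,$$
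uniformly over limit orbits. The theorem now follows from Propositions 4 and 5 and $g^*=O_p(1)$. ∎

## 7 Implicit Bias for Multivariate Regression

Under the hypothesis of Theorem 2, choose $\omega$ such that $(j,\omega)$ is admissible. Write $x=x_j+x^1\omega+x^\perp$ with $x^\perp\in\omega^\perp\cong\mathbb R^{d-1}$. For $v=(W,B)$ with $w=W\cdot\omega\ne0$, define $(c,e)\in\mathbb R\times\mathbb R^{d-1}$ by
$$v\cdot z=w\,(x^1-c+e\cdot x^\perp).$$
Let $v(c,e)$ be the vector with these coordinates and $w=1$. Define $c_0$ by
$$z_j\cdot V_0^-(V^-_\infty)^{-1}v(c_0,0)=0.$$
By (15), $c_0=\sum_{t\ge0}\ell_t+O(\varepsilon^2)\asymp\varepsilon$. Put $\ell=\ell_0\asymp\varepsilon^2$, and define a signed measure on $\mathbb R\times\mathbb R^{d-1}$ by
$$\mathcal M(A)=\frac1{q_0\ell^{d+1}}\ \mathbb E\Big[a_\infty|w_\infty|\,;\ \Big(\frac{c_\infty-c_0}\ell,\frac{e_\infty}\ell\Big)\in A\Big].$$

**Lemma 10 (Local oscillation of the output weights).** *The total variation of $\mathcal M$ on the ball of radius $L\ge1$ is at most $CL^{4d+4}$. Every sequence of limit orbits with $\varepsilon\to0$ has a subsequence along which, on each bounded set, the densities of $\mathcal M$ are eventually bounded and converge almost everywhere to a function $\Pi(X)$ of the first coordinate. This function is bounded, has period 2, and has a nonzero Fourier coefficient at $e^{i\pi k_0X}$ for some odd $k_0$.*

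The proof is in Appendix F.

**Proof of Theorem 2.** By Propositions 4 and 5, it suffices to exclude a sequence of limit orbits with $\varepsilon\to0$ and $\sup_{\mathcal N}|F|=o(\varepsilon^{2d+5})$. Suppose there is one, and pass to the subsequence of Lemma 10.

Choose $\varphi\in C_c^\infty(\mathbb R)$ with $\sum_{l\in\mathbb Z}\varphi(X+2l)=1$. Let $\psi_1$ be the derivative of order $4d+5$ of $e^{-i\pi k_0X}\varphi(X)$. Expanding $\Pi$ in a Fourier series gives
$$\int\Pi(X)\,\psi_1(X-Z)\,dX=c_2\,e^{i\pi k_0Z}\qquad\text{with }c_2\ne0.$$
Choose $\psi_2\in C_c^\infty(\mathbb R^{d-1})$ with small support and $\psi_2(0)=1$, omitting it when $d=1$. For small $\varepsilon$, the function
$$\psi(x)=\psi_1\big((x^1-c_0)/\ell\big)\,\psi_2(x^\perp)$$
is supported in $\mathcal N$. Since $\partial_1^2[v\cdot z]_+=|w|\,\delta(x^1-c+e\cdot x^\perp)$, we have
$$\int F\,\partial_1^2\psi\,dx=q_0\ell^{d+1}\int\Psi\,d\mathcal M,\qquad \Psi(X,Y)=\int\psi_1(X-Y\cdot y)\,\psi_2(y)\,dy. \tag{22}$$

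The function $\Psi$ vanishes unless $|X|\le C(1+|Y|)$. Integration by parts in $y$ gives $|\Psi|\le C(1+|Y|)^{-4d-5}$. By the growth bound in Lemma 10, the part of $\int\Psi\,d\mathcal M$ outside the ball of radius $L$ is $O(1/L)$, uniformly in $\varepsilon$. Therefore
$$\int\Psi\,d\mathcal M\ \longrightarrow\ c_2\int\Big(\int e^{i\pi k_0Y\cdot y}\psi_2(y)\,dy\Big)dY=c_2\Big(\frac2{|k_0|}\Big)^{d-1}\ne0.$$
Since $\|\partial_1^2\psi\|_{L^1}=O(1/\ell)$, equation (22) gives
$$\sup_{\mathcal N}|F|\ge q_0\ell^{d+2}/C\asymp\varepsilon^{2d+5},$$
which is a contradiction. ∎

## 8 Conclusion

In the standard parametrization, the spline bias of wide ReLU networks ends at the linear stability threshold. Just above it, gradient descent still interpolates the data, but the trained function is dominated by oscillations proportional to the width. In one dimension we obtained their exact leading size and shape.

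Our results take $n\to\infty$ before $\varepsilon\to0$. The number $C_*\varepsilon^7$ can be very small, so this term need not dominate at moderate width. Theorem 1 suggests a transition at $\varepsilon\asymp n^{-1/7}$, which we have not proved. We also leave open the sharp exponent for $d\ge2$ and the behavior far above the threshold.

## Appendix

Appendices A and B treat finite networks and their limit. Appendices C and D treat single units. Appendices E and F prove the lemmas of Sections 6 and 7.

### A Proof of Proposition 4

For each fixed $t$, induction in (8) and (9) gives $K_t\to\gamma\Theta$, $N_t\to0$ and $n\rho_t\to(I-\gamma\Theta)^t\lim_n n\rho_0$. The empirical law at time $t$ still converges to $\delta_0\otimes\mu$.

On $u$, the matrix $I-\gamma\Theta$ has eigenvalue $-1-\varepsilon$. On $u^\perp$ it has norm at most $1-1/C$. So after a fixed number of steps, $\rho$ is nonzero and makes an angle of at most $\varepsilon^2$ with $u$. We restart time there. For large $n$ we have $q_0\le\varepsilon^2$, $\langle R^2\rangle\le C$ and $K_0=\gamma\Theta+O(\varepsilon^2)$.

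Let $B=2+11\sqrt{2/\kappa}$. We prove by induction on $T$ that
$$\max_{t\le T}q_t\le B\varepsilon,\qquad\sum_{t\le T}q_t\le B,\qquad|\Delta r_t|\le B\varepsilon q_t\quad(t<T).$$
This holds for $T=0$. Assume it for $T$. In what follows, bounds on states hold up to time $T+1$, and bounds on increments hold up to time $T$.

*Step 1: size of the units.* Gronwall's inequality gives $|(a_t,v_t)|\le CR$. Put $H_t=r_t\cdot\phi(v_t)$. Then $|\Delta H_t|\le C\varepsilon q_tR$ for $t<T$. Pairing consecutive terms in $a_t=a-\sum_{s<t}(-1)^sH_s$ gives $|a_t|\le C\varepsilon R$. It follows that $|\Delta v_t|\le C\varepsilon q_tR$ and $|v_t-v|\le C\varepsilon R$. Hence
$$K_t=\gamma\Theta+O(\varepsilon),\qquad \Delta K_t=O(\varepsilon^2),\qquad N_t=O(\varepsilon^2).$$

*Step 2: direction of the residual.* Let $(\lambda_t,u_t)$ be the top eigenpair of $K_t$. It equals $(2,u)+O(\varepsilon)$ and has increments $O(\varepsilon^2)$. Consider the tangent of the angle between $r_t$ and $u_t$. By (9), one step multiplies it by at most $1-1/C$ and adds at most $C\varepsilon^2$. Hence
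$$r_t=q_t(u_t+O(\varepsilon^2)),\qquad r_{t+1}=(\lambda_t-1)r_t+O(\varepsilon^2q_t).$$

*Step 3: motion of the units.* We now have $H_{t+1}=(\lambda_t-1)H_t+O(\varepsilon^2q_tR)$. Therefore $a_t-(-1)^tH_t/\lambda_t$ has increments $O(\varepsilon^2q_tR)$. It is $O(\varepsilon^2R)$ initially, and so it remains $O(\varepsilon^2R)$. Since $H_t=q_th(v)+O(\varepsilon^2R)$, this proves (13).

*Step 4: the top eigenvalue.* A unit with $\min_j|v\cdot z_j|>C\varepsilon R$ keeps its pattern. For such a unit, (13) gives
$$h(v_t)^2=h(v)^2\big(1-\tau_t|\nabla h(v)|^2\big)+O(\varepsilon^2R^2).$$
For the other units, the same formula holds with error $O(\varepsilon R^2)$. By (2) and regularity, their share of $\langle R^2\rangle$ is $O(\varepsilon)$. Thus
$$\lambda_t=u^TK_tu+O(\varepsilon^2)=2+\varepsilon-\kappa\tau_t+O(\varepsilon^2),$$
which proves (10). Consequently $\Delta(q_t^2)=(2\varepsilon-2\kappa\tau_t+O(\varepsilon^2))\Delta\tau_t$. Also $\Delta(\tau_t^2)=(2\tau_t+O(\varepsilon^2))\Delta\tau_t$. Summing these relations proves (11).

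*Step 5: closing the induction.* For small $\varepsilon$, equation (11) gives $\kappa\tau_t\le5\varepsilon/2$ and $q_t\le\varepsilon\sqrt{2/\kappa}$. Then (10) gives $|\Delta r_t|\le2\varepsilon q_t$. Since $\tau_t$ increases, there are three consecutive phases.

- While $\kappa\tau_t\le\varepsilon/2$, we have $q_{t+1}\ge(1+\varepsilon/4)q_t$.
- While $\varepsilon/2<\kappa\tau_t<3\varepsilon/2$, equation (11) gives $q_t^2\ge\varepsilon^2/(2\kappa)$. This phase lasts at most $2/\varepsilon+1$ steps.
- Afterwards, $q_{t+1}\le(1-\varepsilon/4)q_t$.

Summing over the phases gives $\sum_{t\le T+1}q_t\le11\sqrt{2/\kappa}$, which closes the induction. The same summation proves (12). Finally, $\sum_t q_t<\infty$ implies that the parameters converge and that $\rho_t\to0$. ∎

### B Proof of Proposition 5

Shift time so that $0$ is the first even time with $\kappa\tau_t\ge\varepsilon$. The shift tends to infinity with $n$, because the initial value of $q$ tends to zero. By the three phases, $q_t\le C\varepsilon e^{-\varepsilon|t|/C}$ uniformly in $n$. A subsequence of the shifted residuals therefore converges in $\ell^1(\mathbb Z)$. Statement (a) follows from Proposition 4 and $\kappa\tau_0=\varepsilon+O(\varepsilon^2)$.

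Let $v$ lie off the kinks. Any solution tending to $(0,v)$ has pattern $D(v)$ at all sufficiently early times. So this solution exists and is unique, being given at early times by a convergent matrix product. Steps 1 and 3 of Appendix A apply to it, with $2+\varepsilon-\kappa\tau_t$ in place of $\lambda_t$. This proves (b).

Next we show that almost no trajectory lands on a kink. For any prescribed sequence of patterns, the map $v\mapsto v_t$ is linear. It is injective, because $|v_t|^2-a_t^2$ changes by $O(q_t^2|v|^2)$ per step and $\sum_t q_t^2=O(\varepsilon)$. Only countably many pattern histories up to a finite time are constant at early times. So the exceptional $v$ lie in countably many hyperplanes through the origin. Their directions are also within $O(\varepsilon)$ of a kink, where the law of the direction is absolutely continuous. They therefore form a null set.

Fix a nonexceptional $v$, and consider finite-width trajectories whose starting points tend to $(0,v)$. At sufficiently early times they have pattern $D(v)$ and converge to the limiting trajectory. By induction they converge at every finite time, and by the uniform tail bound also at $t=\infty$.

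The integrands in (1) and (9) grow at most quadratically in the starting point. Regularity and the extended continuous mapping theorem thus give convergence of the averages. This proves (c) and the pointwise convergence $f/n\to F$, since the output bias stays bounded. The functions $f/n$ are uniformly Lipschitz, so the convergence is locally uniform. ∎

### C Proofs of Lemmas 6 and 7

We use three rules.

**(S1)** The discrete Leibniz rule gives $\mathcal S_k(w)\cdot\mathcal S_k(w')\subset\mathcal S_k(ww')$. Also
$$\mathcal S_k(\varepsilon^mq)\subset\mathcal S_k(\varepsilon^{m+1}),\qquad \mathcal S_k(\varepsilon w)\subset\mathcal S_{k+1}(w).$$
If $G$ is smooth near $y^*$ and $y-y^*\in\mathcal S_k(\varepsilon)$, then $G(y)-G(y^*)\in\mathcal S_k(\varepsilon)$. This follows by induction from $\Delta G(y)=\int_0^1G'(y+\xi\Delta y)\,d\xi\,\Delta y$.

**(S2)** If $g\in\mathcal S_{k-1}(\varepsilon q)$, then $\sum_{s<t}g_s\in\mathcal S_k(\varepsilon)$.

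**(S3)** Let $\mathcal Ag_t=\sum_{s<t}(-1)^{t-1-s}g_s$. This is the solution of $y_{t+1}+y_t=g_t$ with $y_{-\infty}=0$. If $g\in\mathcal S_k(\varepsilon^mq)$ and $k\ge1$, then
$$\mathcal Ag\in\mathcal S_{k-1}(\varepsilon^{m+1}),\qquad \mathcal Ag_t=\tfrac12g_t+O(\varepsilon^{m+1}q_t+\varepsilon^{m+k}).$$
Indeed, applying $2+\Delta$ to both sides verifies the identity
$$\mathcal Ag=\sum_{i<k}2^{-i-1}(-\Delta)^ig+\mathcal A(-\Delta/2)^kg,$$
and the last term is $O(\varepsilon^{m+k})$ because $\sum_tq_t\le C$.

**Proof of Lemma 6.** We have $\Phi_{t+1}=(I-(-1)^t\Sigma_t)\Phi_t$, where
$$\Sigma_t=\begin{pmatrix}0&r_t^TD\\D^Tr_t&0\end{pmatrix}\in\mathcal S_k(q).$$
Split $U=E+Z$ into its block diagonal and off-diagonal parts, so that $\Phi_t=E_t+(-1)^tZ_t$. Then
$$\Delta E=-\Sigma Z,\qquad Z=\mathcal A(\Sigma E).$$
Gronwall's inequality bounds $E$ and $Z$, and hence $E\in\mathcal S_1(1)$.

Suppose $E\in\mathcal S_i(1)$ with $1\le i\le k$. Then (S3) gives $Z\in\mathcal S_{i-1}(\varepsilon)$, so $\Delta E\in\mathcal S_{i-1}(\varepsilon q)$. By (S2), $E-I\in\mathcal S_i(\varepsilon)\subset\mathcal S_{i+1}(1)$. Induction up to $i=k$ proves the stated memberships. Finally, (S3) gives $Z_t=\frac12\Sigma_t+O(\varepsilon q_t+\varepsilon^k)$, which proves the last two claims. ∎

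**Proof of Lemma 7.** Let $K^*=2\Theta/\lambda_*$. Under the hypotheses, (14) reads $r_{t+1}=(K^*-I)r_t+g_t$ with $g\in\mathcal S_k(\varepsilon q)$. Then $\Delta(u\cdot r)=u\cdot g$, so $u\cdot r\in\mathcal S_{k+1}(q)$. On $u^\perp$, the matrix $K^*-I$ has norm at most $1-1/C$, and
$$r_t^\perp=\sum_{i\ge0}(K^*-I)^ig^\perp_{t-1-i}.$$
Since $q_{t-i}\le(1+C\varepsilon)^iq_t$, we obtain $r^\perp\in\mathcal S_k(\varepsilon q)\subset\mathcal S_{k+1}(q)$. This proves the first claim.

For $k=0$ the hypotheses follow from (13). Now let $k\in\{1,2\}$ and $r\in\mathcal S_k(q)$. Units at distance more than $C\varepsilon|v|$ from every kink follow frozen trajectories. By Lemma 6 and (S1), their contribution to $\mathbb EQ$ lies in $\mathcal S_k(\varepsilon)$.

The other units have $Q_t=O(\varepsilon|v|^2)$ and $\Delta Q_t=O(\varepsilon^2|v|^2)$. By (2), their contribution lies in $\mathcal S_1(\varepsilon^2)\subset\mathcal S_2(\varepsilon)$. Applying the first claim for $k=0,1,2$ gives $r\in\mathcal S_3(q)$. ∎

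### D Proof of Lemma 8

For a frozen pattern $D$, put $g_t=D^Tr_t$ and $\Lambda_t=\alpha_tV_t^{-1}\in\mathcal S_{k-1}(\varepsilon)$. From $\alpha_{t+1}+\alpha_t=g_t^TV_t$ and $V_{t+1}=(I-g_t\Lambda_t)V_t$ we obtain
$$\Lambda_{t+1}+\Lambda_t=g_t^T+(\Lambda_{t+1}g_t)\Lambda_t.$$
Let $\Gamma=\Lambda^+-\Lambda^-$. Since $g_t^+-g_t^-=r_{t,j}z_j$, we have $\Gamma=\chi z_j^T+\Xi$ with
$$\chi=\mathcal A(r_{\cdot,j}),\qquad \Xi=\mathcal A\big[(\Lambda^+_{t+1}g^+_t)\Lambda^+_t-(\Lambda^-_{t+1}g^-_t)\Lambda^-_t\big].$$
The bracket lies in $\mathcal S_{k-1}(\varepsilon^2q)$, so (S3) gives the memberships in (a).

Next,
$$U_s^+(0,v)=(\Lambda_s^+v_s,v_s)=U_s^-\big(0,(V_s^-)^{-1}v_s\big)+(\Gamma_sv_s,0).$$
The switched trajectory equals $\Phi^-_t\iota^s(U_s^-)^{-1}U_s^+(0,v)$ for $t\ge s$. This proves (16).

For (b), put $G^\pm=(D^\pm)^Tu$. By (S3) and Lemma 6,
$$\chi_s=\tfrac12u_jq_s+O(\varepsilon^2),\qquad \Xi_s=\tfrac18q_s^3\big(|G^+|^2G^+-|G^-|^2G^-\big)^T+O(\varepsilon^4).$$
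Moreover, $G^\pm\cdot v_s=h_*+O(\varepsilon)$ and $|G^+|^2-|G^-|^2=u_jp(\nu+1)$. Since $\beta_s=(1+O(\varepsilon))\Gamma_sv_s$, formula (17) follows.

For (c), the hypothesis gives $|z_j\cdot v_s|\le C\varepsilon q_s$. Rule (S3) gives $|\Xi_s|\le C(\varepsilon^2q_s+\varepsilon^{k+1})$. Hence $|\beta_s|\le C\varepsilon^2q_s$. By Lemma 6, the whole switched trajectory satisfies
$$(-1)^ta_t=\tfrac12q_th_*+O(\varepsilon q_t+\varepsilon q_s).$$
Also, $z_j\cdot(D^\pm)^Tr_t$ is positive and $\asymp q_t$. Thus $z_j\cdot\Delta v_t\le-q_t^2/C$ whenever $q_t\ge C\varepsilon q_s$.

This includes the $1/\varepsilon$ steps on either side of $s$, and over each of these two ranges $z_j\cdot v_t$ drops by at least $q_s^2/(C\varepsilon)$. By (12), the steps with $q_t<C\varepsilon q_s$ raise it by at most $C\varepsilon q_s^2$ in total. So $z_j\cdot v_t$ is positive for $t<s$ and nonpositive for $t\ge s$. No other row of the pattern changes, because $v_t=v^*+O(\varepsilon)$. The prescribed patterns are therefore the true ones. ∎

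### E Proof of Lemma 9

Suppose $r\in\mathcal S_k(q)$ with $k\ge3$. We prove (18) for this $k$, and then show $r\in\mathcal S_{k+1}(q)$. Lemma 7 starts the induction.

*The decomposition.* Only units whose direction is within $O(\varepsilon)$ of one of the $2M$ rays $\pm(1,-x_j)$ can change pattern. Exactly two of these rays are not admissible. Near such a ray, a unit is either inactive on all the data, and never moves, or active only at $x_j$. In the second case the frozen dynamics fixes $z_j^\perp$, so $z_j^TV_t=(1+O(\varepsilon))z_j^T$. The pattern therefore does not change.

Now consider an admissible ray and $|\xi|=O(\varepsilon)$. Along a frozen trajectory, Lemma 6 shows that $z_j\cdot v_t$ can increase only in steps with $q_t\le C\varepsilon^k$. By (12), the total increase is $O(\varepsilon^{2k-1})$. So units with $\xi$ at distance more than $C\varepsilon^{2k-1}$ from $[0,\xi(V^+_\infty)]$ keep their pattern.

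For any bounded function $G$, a signed change of variables gives
$$\int_0^{\xi(V^+_\infty)}G\,\zeta_*\,d\xi=\sum_s\int_0^1G(\xi_s)\,J_s\,d\vartheta.$$
If $q_s\ge\varepsilon^{k-1}$, then $z_j\cdot\Delta V^+_{s-1}v<0$. Lemma 8(c) then shows that the true trajectory from $v(\xi_s(\vartheta))$ is $s$-switched, for $0<\vartheta<1$. For the other $s$ we use $|J_s|\le Cq_s(q_s+\varepsilon^k)$. By (12), their total weight is $O(\varepsilon^{2k-3})$. Since $Q=O(\varepsilon)$, this proves (18).

*The gain in regularity.* Apply (18) to $Q_t$ from (14). On frozen and switched trajectories, $D_t$ means the prescribed pattern. There $\bar D_t=D_t$, except that $\bar D_{s-1}=(1-\vartheta)D^++\vartheta D^-$ on the $s$-switched trajectory.

The frozen average lies in $\mathcal S_k(\varepsilon)$ by Lemma 6. So does the error term, because $2k-2\ge k+1$. The terms with $s>t+1$ vanish. The term with $s=t+1$ has integrand
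$$a_ta_{t+1}\,\vartheta\,(D^--D^+)(D^+)^TJ_{t+1},$$
which lies in $\mathcal S_{k-1}(\varepsilon^2)\subset\mathcal S_k(\varepsilon)$.

For $s\le t$, equation (16) gives $\iota^t(a_t,v_t)=U_t^-\big((-1)^{t-s}\beta_s,\tilde v_s\big)$. Hence the entries of $Q^s_t-Q^+_t$ are finite sums of terms of the two forms
$$y_t\,y'_s\qquad\text{and}\qquad(-1)^{t-s}\,y_t\,y'_s\,\beta_s,$$
where $y,y'\in\mathcal S_k(1)$ and $\beta\in\mathcal S_{k-1}(\varepsilon)$.

Multiply by $J_s$ and sum over $s\le t$. By (S2), the first form gives an element of $\mathcal S_k(\varepsilon)$. For the second form, $y'\beta J\in\mathcal S_{k-1}(\varepsilon^2q)$, so (S3) gives an element of $\mathcal S_{k-2}(\varepsilon^3)\subset\mathcal S_k(\varepsilon)$. All bounds are uniform in $\vartheta$. Thus $\mathbb EQ\in\mathcal S_k(\varepsilon)$, and Lemma 7 gives $r\in\mathcal S_{k+1}(q)$. ∎

### F Proof of Lemma 10

We use Lemmas 6 and 8 with $k=3$. The total variation of $\mathcal M$ is $O(\varepsilon^{-2d-2})$, which proves the growth bound for $L\ge\varepsilon^{-1/2}$.

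Let $1\le L<\varepsilon^{-1/2}$. Consider a unit that ends in the ball of radius $L$, scaled so that $w_\infty=\pm1$. Then $v=\pm v^*+O(\varepsilon)$.

*Units with $w_\infty=-1$.* Here $z_j\cdot v_\infty=c_\infty\asymp\varepsilon$. We have $h\ge0$ and $z_j\cdot z_l>0$ for all $l$, so (13) gives $z_j\cdot\Delta v_t\le C\varepsilon^2q_t$. Hence $z_j\cdot v_t>0$ at all times, and the unit follows a frozen trajectory. Conversely, the same estimate holds for the frozen trajectory with this endpoint and row $j$ switched on, so that trajectory is a true one.

*Units with $w_\infty=1$.* Let $s\ge-\infty$ be the first time with $z_j\cdot v_s\le0$. By (15), for $t\ge s$,
$$z_j\cdot v_t\le-\sum_{s\le t'<t}\ell_{t'}+C\varepsilon^2.$$
So the steps $t\ge s$ with pattern $D^+$ have $\sum\ell_t=O(\varepsilon^2)$. It follows that
$$c_\infty=-z_j\cdot v_s+\sum_{t\ge s}\ell_t+O(\varepsilon^2).$$
The first term is nonnegative, and it is $O(\varepsilon^2)$ when $s$ is finite. Comparing with $c_0$, and using $\sum_{t<0}\ell_t\asymp\varepsilon$, we find that $s$ is finite and $|s|\le CL$. By Lemma 8(c), the trajectory is $s$-switched.

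*The growth bound.* In both cases $a_\infty=O(\varepsilon^3)=O(q_0\ell)$. The map $v\mapsto v_\infty$ is one of $O(L)$ linear maps, each equal to $I+O(\varepsilon)$. For each sign of $w$, the measure $w^2\mu$ has a continuous positive density $\zeta_\pm$ in the coordinates $(c,e)$ near the origin. So $\mathcal M$ has density $O(L)$ on the ball. This completes the growth bound and gives the boundedness of the densities.

*The limit.* Fix $(X,Y)$ and $s\in\mathbb Z$. Consider the $s$-switched trajectory that ends at $v_\infty=v(c_0+\ell X,\ell Y)$. Since $z_j\cdot v_s=O(\varepsilon)$, we have $\Gamma_sv_s=O(\varepsilon^2)$. Then (16) gives $v_s=V_s^-(V^-_\infty)^{-1}v_\infty+O(\varepsilon^3)$. By the definition of $c_0$ and (15),
$$z_j\cdot v_s=-\ell(X+s)+O(\varepsilon^3),\qquad z_j\cdot v_{s-1}=-\ell(X+s-\nu)+O(\varepsilon^3).$$
For small $\varepsilon$, this trajectory is therefore a true one if $0<X+s<\nu$, and it is not if $X+s\notin[0,\nu]$. In the first case, (16) and (17) give
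$$a_\infty=(-1)^s\,\tfrac12u_jq_0\ell\,\Big(\frac{\nu+1}2-X-s\Big)+a^++O(\varepsilon^4).$$
Here $a^+=O(\varepsilon^3)$ is the first coordinate of $\Phi^-_\infty(0,v^*)$, which does not depend on $X$, $Y$ or $s$. Likewise, the units with $w_\infty=-1$ have $a_\infty=a^-+O(\varepsilon^4)$ for a constant $a^-=O(\varepsilon^3)$.

Pass to a subsequence along which $a^\pm/(q_0\ell)$ converge. By (6), the density of $\mathcal M$ converges almost everywhere to
$$\Pi(X)=\tfrac12u_j\,\zeta_+(0)\,\Omega''_\nu(-X)+\Pi_0(X),$$
where $\Pi_0$ is bounded and has period 1. The first term is nonzero and changes sign under $X\mapsto X+1$. It therefore has a nonzero Fourier coefficient at some odd frequency, to which $\Pi_0$ does not contribute. ∎
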